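\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bsigma}{\mathbf{\Sigma}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\fdr}{\mathsf{FDR}}
\newcommand{\pow}{\mathsf{PWR}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\err}{\mathsf{Err}}
\DeclareMathOperator{\var}{Var}

\title{A design-free threshold for variable selection\\ with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a distributional limit assumption, Liu and Rigollet showed that variable selection with correlated Gaussian predictors is consistent when their \emph{effective signal deficiency} (ESD) vanishes. Their guarantee is uniform in the covariance only when there are more samples than variables. We show that far fewer samples suffice for a polynomial-time procedure when the nonzero coefficients are i.i.d.\ with a known smooth density.

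The main result is a prediction bound. Suppose that at most $\alpha p$ of the $p$ coefficients are nonzero, that these are centered Gaussian, and that the noise is Gaussian with known variance $\sigma^2$. For every design matrix and every support, we attain squared prediction error $\sigma^2p\,(\alpha\log(e/\alpha)+\epsilon)$ with one singular value decomposition and $O(np)$ further operations. The error bound involves neither a condition number nor the signal-to-noise ratio. The constant in the running time depends on $\epsilon$, the prior and the signal-to-noise ratio, and is not explicit. As $\alpha\to0$, a sharper form of the bound is within $14\%$ of the best design-free bound for any estimator. For Gaussian predictors with known covariance and bounded variances, it follows that vanishing ESD implies consistency in polynomial time once $\lim n/p>\alpha\log(e/\alpha)$. The same holds for the knockoff filter once $\lim n/p>\alpha\log(2e/\alpha)$.
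\end{abstract}

\section{Introduction}

Variable selection is most needed when there are fewer observations than variables, and in such problems the variables are often strongly correlated. We study this situation in the linear model. We observe $n$ independent copies of $(X,Y)\in\R^p\times\R$, where
\begin{equation}\label{eq:model}
Y=X^\top\theta+\xi,\qquad X\sim\cN(0,\bsigma),\qquad \xi\sim\cN(0,n\sigma^2),
\end{equation}
and $\bsigma$ and $\sigma$ are known. We work in the linear regime: $n/p\to\delta$, and the support $S$ of $\theta$ has about $\alpha p$ elements. A procedure that selects a set $\hat S$ has false discovery rate and power
\[
\fdr=\E\Big[\frac{|\hat S\setminus S|}{|\hat S|\vee1}\Big],\qquad
\pow=\E\Big[\frac{|\hat S\cap S|}{|S|}\Big].
\]
It is \emph{consistent} when $\fdr\to0$ and $\pow\to1$.

Liu and Rigollet \cite{LR} asked which feature of $\bsigma$ governs consistency. Let $\bP=\bsigma^{-1}$. For the thresholded debiased Lasso, their answer is the effective signal deficiency
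\[
L=\lim_{p\to\infty}\|(\bP_{jj})_j\|_{\LP},\qquad
\|(x_j)_{j\le m}\|_{\LP}:=\inf\{\epsilon>0:\#\{j:x_j\ge\epsilon\}\le\epsilon m\}.
\]
For the knockoff filter \cite{BC,CFJL}, $\bP$ is replaced by the precision matrix of the variables together with their knockoffs. They assume, following \cite{JM}, that the error in coordinate $j$ is asymptotically $\cN(0,\tau^2\bP_{jj})$ for some effective noise level $\tau$. Consistency as $L\to0$ then follows from a bound on $\tau$ that does not depend on $\bsigma$. They give such a bound when $\delta>1$, or $\delta>2$ for knockoffs, and point out that it is missing when $\delta\le1$.

The missing case is a computational problem. To bound $\tau$ one must fit the regression function with an error that is a small fraction of the total noise. Best subset selection does so for every design, but takes exponential time. The standard guarantees for efficient methods deteriorate with either a restricted condition number or the signal-to-noise ratio. Neither kind is usable here, because the ESD does not control the condition number and $L\to0$ is a limit of high signal-to-noise ratio.

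\medskip
\noindent{\bf Our contribution.} We assume that the nonzero coefficients are i.i.d.\ with a known density, and let the support be arbitrary. We introduce a number $\delta_*(\alpha)$, defined by a one-dimensional problem that does not involve the design. For centered Gaussian coefficients,
\begin{equation}\label{eq:gauss}
\delta_*(\alpha)\le\alpha+c_0\,\alpha\log\Big(1+\frac{1-\alpha}{c_0\alpha}\Big)\le\alpha\log\frac e\alpha,
\qquad c_0=\sqrt{\frac2{\pi e}}\approx0.484 .
\end{equation}
Our main theorem states that, at any fixed signal-to-noise ratio, a polynomial-time estimator has prediction risk at most $(\delta_*+\epsilon)p$ times the noise variance, for every design matrix. The signal-to-noise ratio affects only a multiplicative constant in the running time.

A second contribution is the consequence for model \eqref{eq:model} with bounded variances $\bsigma_{jj}$. If $\delta>\delta_*(\alpha)$, we construct test statistics that are exactly Gaussian under the null and whose effective noise level satisfies, up to an arbitrarily small error,
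\[
\tau^2\le\frac{\sigma^2}{1-\delta_*(\alpha)/\delta}\qquad\text{for every }\bsigma .
\]
Vanishing ESD therefore implies consistency, and no distributional limit has to be assumed. For example, with Gaussian coefficients and $\alpha=0.1$, the condition $\delta>1$ becomes $\delta>0.245$.

\medskip
\noindent{\bf Notation.} We write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Throughout, $N\sim\cN(0,1)$ and $\Q(t)=\p[N>t]$. Running times count arithmetic operations on real numbers.

\section{Existing work}

\noindent{\sc Arbitrary designs, unlimited computation:} Penalized subset selection and exponential weighting have prediction risk of order $\alpha\log(e/\alpha)\,p$ times the noise variance, for every design and every sparse vector. See \cite{RT}.

\medskip
\noindent{\sc Arbitrary designs, polynomial time:} The Lasso has a fast rate under a restricted eigenvalue condition \cite{BRT}. Without one, its guarantee grows linearly with the size of the coefficients. For worst-case coefficients there is evidence that some loss is unavoidable \cite{ZWJ14,BDT,KKMR24}. Preconditioning helps when $\bsigma$ has structure, such as a graphical model of small treewidth or few outlying eigenvalues \cite{KKMR21,KKMR23,KKMR24}.

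The work closest in spirit to ours is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS}. They allow an arbitrary design and arbitrary values on a uniformly random support of size $k$. Their sample size is of order $k^4$ up to logarithms, so it does not reach the linear regime. On the other hand, their running time remains polynomial when the signal-to-noise ratio grows with $p$, which we do not claim for ours.

\medskip
\noindent{\sc The linear regime:} For $\bsigma=\mathbf I$, the effective noise of the optimally tuned Lasso stays bounded by a multiple of $\sigma$ above the Donoho--Tanner curve \cite{DT,DMM}. This curve behaves like $2\alpha\log(1/\alpha)$ for small $\alpha$, about four times the first bound in \eqref{eq:gauss}. With a known prior, approximate message passing (AMP) improves on the Lasso \cite{KMSSZ} and is optimal among first-order methods for i.i.d.\ designs \cite{CMWu}. Its analysis extends to rotationally invariant and certain semirandom matrices \cite{RSF,DLS}. Gaussian limits for the debiased Lasso with correlated predictors are proved in \cite{CMWei,BZ} under conditioning assumptions. We know of no earlier efficient method with a nontrivial threshold in this regime that is valid for all covariances.

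\medskip
\noindent{\sc Tools that we borrow:} Our outer iteration is the Frank--Wolfe scheme \cite{FW}, applied in a space of estimators. The way we obtain a descent direction resembles Hart's minimax proof that calibrated forecasts exist \cite{FV,Hart}. Our test statistics are instances of the distilled conditional randomization test \cite{LKJR}; see also the exact tests in \cite{CMWei}.

\section{Overview of the main results}

We use the following model for the coefficients throughout.

\begin{defn}[Random coefficients]\label{def:signal}
Let $\varphi$ be a known probability density on $\R$ with second moment $m_2<\infty$. We set $\theta_j=\Theta_j\mathbf 1\{j\in S\}$, where $\Theta_1,\dots,\Theta_p$ are i.i.d.\ with density $\varphi$. The support $S$ is unknown and may be deterministic or random. The support, the values and the noise are independent, and a random design is independent of all three.
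\end{defn}

A deterministic support may be chosen adversarially in view of $\bsigma$, or of a fixed design matrix.

\begin{defn}[Design-free threshold]\label{def:threshold}
For $a\in[0,1]$, consider the scalar channel
\[
Z=\omega I\Theta+O+N .
\]
Here $\omega\ge0$ is a constant, $\Theta\sim\varphi$, $I\in\{0,1\}$ has mean $a$, and the \emph{offset} $O$ is a bounded random variable. The pair $(I,O)$ has an arbitrary joint law, while $(I,O)$, $\Theta$ and $N$ are independent. Let
\[
D(a)=\sup\ \E\big[\omega I\Theta\cdot\E[N\mid Z]\big],
\]
where the supremum is over $\omega$ and the law of $(I,O)$. The \emph{design-free threshold} $\delta_*$ is the least concave nondecreasing majorant of $D$ on $[0,1]$.
\end{defn}

Taking $O=0$ gives the lower bound
\[
\delta_*(\alpha)\ge\delta_0(\alpha):=\sup_{\omega}\ \omega^2\,\E\big[\var(I\Theta\mid\omega I\Theta+N)\big],\qquad \E I=\alpha .
\]
This is the familiar threshold of Bayesian AMP for i.i.d.\ designs, where the interference from the other variables is Gaussian. Definition~\ref{def:threshold} allows the interference to have any law. For smooth densities this costs little.

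\begin{prop}\label{prop:bound}
Let $\varphi$ be positive and locally absolutely continuous, with finite Fisher information $J$. Suppose that $V=1+\Theta\varphi'(\Theta)/\varphi(\Theta)$ is bounded above by a constant $v$, and put $c=\E V_+$. Then
\[
\delta_*(\alpha)\le\alpha\sqrt{J\var\Theta}+c\,\alpha\log\Big(1+\frac v{c\alpha}\Big).
\]
If $\varphi$ is a centered Gaussian density of any variance, then \eqref{eq:gauss} holds.
\end{prop}

The proposition also covers the Laplace density and finite mixtures of Gaussians. From now on we fix $\alpha\in(0,1)$ and assume that $\delta_*$ is finite.

To see where $\delta_*$ comes from, let $y=A\theta+g$, where $g$ is standard Gaussian and $A$ has columns $a_j$. The posterior mean $\bar\theta$ satisfies
\[
\E\|A(\bar\theta-\theta)\|^2=\sum_{j=1}^p\E\big[\theta_j\,\langle a_j,\E[g\mid y]\rangle\big].
\]
Condition the $j$th term on the component of $y$ orthogonal to $a_j$. What remains is a scalar channel, whose offset is the contribution of all the other variables. So the Bayes risk can be bounded one coordinate at a time.

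The main point of this paper is that such a bound can be turned into an algorithm. Given \emph{any} Lipschitz estimator, we rerun it on the inputs $y+xa_j/\|a_j\|$ and record how the correlation of its residual with $a_j$ varies with $x$. A minimax argument produces a single function of this record that yields a descent direction whenever the risk is appreciably larger than $\delta_*p$. This function works for every offset law, so the algorithm never has to learn that law or approximate the posterior.

\section{Prediction for arbitrary designs}\label{sec:pred}

In this section $A\in\R^{n\times p}$ is deterministic, the noise is normalized, and
\begin{equation}\label{eq:fixed}
y=A\theta+g,\qquad g\sim\cN(0,\mathbf I_n).
\end{equation}
The signal-to-noise ratio is measured by a bound $\|A\|_F^2\le Kp$.

A \emph{rule} consists of real numbers $x_1,\dots,x_m$ and a bounded continuous function $\Psi:\R^{m+1}\to\R$ that is piecewise affine with finitely many pieces. In particular, $\Psi$ is Lipschitz and can be evaluated in constant time. The estimator has parameters $\Omega$, $\eta$, $T$, and a rule $\Psi_t$ and an integer $M_t$ for each round $t<T$. They depend only on $\varphi$, $\alpha$, $K$ and the target accuracy.

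\begin{enumerate}
\item {\bf Remove the large directions.} Let $\Pi$ be the projection onto the left singular vectors of $A$ with singular value larger than $\Omega$. Put $B=(\mathbf I-\Pi)A$. Write the columns of $B$ as $\omega_jd_j$, with $\omega_j\in[0,\Omega]$ and $\|d_j\|=1$. If $\omega_j=0$, take $d_j$ to be the first basis vector.

\item {\bf Draw probes.} In round $t$, give each $j$ an independent uniform label $(b(j),s_j)\in[M_t]\times\{\pm1\}$. For $b\in[M_t]$ put $v_b=\sum_{j:b(j)=b}s_jd_j$.

\item {\bf Iterate.} Define maps $\hat\theta^t:\R^n\to\R^p$ by $\hat\theta^0\equiv0$ and, using the rule and probes of round $t$,
\begin{align}
u^t(y)&=B^\top\big(y-B\hat\theta^t(y)\big),\notag\\
\psi^t_j(y)&=\Psi_t\big(\omega_j,\ u^t_j(y+x_1s_jv_{b(j)}),\ \dots,\ u^t_j(y+x_ms_jv_{b(j)})\big),\label{eq:psi}\\
\hat\theta^{t+1}(y)&=(1-\eta)\hat\theta^t(y)+\eta\,\psi^t(y).\notag
\end{align}

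\item {\bf Output} $\hat\theta=\hat\theta^T(y)+A^+\Pi\big(y-A\hat\theta^T(y)\big)$, where $A^+$ is the pseudoinverse.
\end{enumerate}

One evaluation of $\hat\theta^{t+1}$ calls $\hat\theta^t$ at most $2mM_t+1$ times. The total number of matrix--vector products therefore does not depend on $n$ or $p$.

\begin{thm}\label{thm:main}
Fix $\varphi$, $\alpha$, $K>0$ and $\epsilon>0$. There are a choice of parameters and a constant $C=C(\varphi,\alpha,K,\epsilon)$ such that $\hat\theta$ is computed with one singular value decomposition and at most $Cnp$ further operations, and the following holds for all $n$, $p$ and all $A$ with $\|A\|_F^2\le Kp$.
\begin{enumerate}
\item[(i)] If $\theta$ follows Definition~\ref{def:signal} with $\E|S|\le\alpha p$, then
\[
\E\|A(\hat\theta-\theta)\|^2\le(\delta_*(\alpha)+\epsilon)\,p .
\]
\item[(ii)] If moreover $S$ is deterministic and $p\ge C$, then $\|A(\hat\theta-\theta)\|^2\le(\delta_*(\alpha)+\epsilon)p$ with probability at least $1-\epsilon$.
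\end{enumerate}
\end{thm}

The constant $\delta_*$ cannot be improved by much, even with unlimited computation.

\begin{prop}[Lower bound]\label{prop:lower}
Let $S$ contain each index independently with probability $\alpha$. For every $\epsilon>0$ there is $\omega$ such that, for $A=\omega\mathbf I_p$, every estimator has prediction risk at least $(\delta_0(\alpha)-\epsilon)p$. For centered Gaussian $\varphi$,
\[
\limsup_{\alpha\to0}\ \frac{\delta_*(\alpha)}{\delta_0(\alpha)}<1.14 .
\]
\end{prop}

In contrast, the Lasso has no design-free bound that vanishes with $\alpha$, even for Gaussian coefficients.

\begin{prop}\label{prop:lasso}
Let $\varphi$ be standard Gaussian and $\alpha\le1/2$. There is $K=K(\alpha)$ such that, for all large $p$ divisible by $4$, there are a $p\times p$ matrix with all squared column norms equal to $K$ and a support of size at most $\alpha p$ for which the Lasso has prediction risk at least $0.07p$, for every deterministic choice of its penalty.
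\end{prop}

\section{Variable selection for Gaussian designs}\label{sec:select}

We return to model \eqref{eq:model}, with data $\bX\in\R^{n\times p}$ and $\bY\in\R^n$. In this section and the next, $\theta$ follows Definition~\ref{def:signal} with an arbitrary deterministic support of size $\lfloor\alpha p\rfloor$. The covariance matrices form an arbitrary sequence of invertible matrices with $\max_j\bsigma_{jj}\le\kappa$, for a fixed $\kappa$.

Let $Z_j$ be the $j$th column of $\bX\bP$ divided by $\sqrt{\bP_{jj}}$. It is a standard Gaussian vector, independent of the other columns $\bX_{-j}$ of $\bX$. Let $\bX^{(j)}$ be obtained from $\bX$ by subtracting $Z_j/\sqrt{\bP_{jj}}$ from column $j$. This replaces the column by its conditional mean, so $\bX^{(j)}$ is a function of $\bX_{-j}$. Put
\[
A^{(j)}=\frac{\bX^{(j)}}{\sigma\sqrt n},\qquad y=\frac{\bY}{\sigma\sqrt n},
\]
and let $\hat\theta^{(j)}$ be the estimator of Section~\ref{sec:pred} applied to $(A^{(j)},y)$ with $K=2\kappa/\sigma^2$. Define
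\begin{equation}\label{eq:T}
T_j=\Big\langle Z_j,\frac{r_j}{\|r_j\|}\Big\rangle,\qquad r_j=y-A^{(j)}\hat\theta^{(j)} ,
\end{equation}
where $r_j/\|r_j\|$ stands for the first basis vector if $r_j=0$. All $p$ statistics together take $O(p^4)$ operations.

\begin{thm}\label{thm:stat}
Let $\delta>\delta_*(\alpha)$. Fix $\epsilon>0$ and $\tau>\sigma/\sqrt{1-\delta_*(\alpha)/\delta}$. If the accuracy in Theorem~\ref{thm:main} is a small enough constant, then:
\begin{enumerate}
\item[(i)] For all $n,p$ and every $j\notin S$, $T_j\sim\cN(0,1)$.
\item[(ii)] For all large $p$ and every $j\in S$, there are a random variable $h_j$ and a standard Gaussian $N_j$, independent of $(\theta,h_j)$, such that with probability at least $1-\epsilon$,
\[
h_j\ge\frac1\tau\qquad\text{and}\qquad\Big|T_j-\frac{h_j\theta_j}{\sqrt{\bP_{jj}}}-N_j\Big|\le\epsilon .
\]
\end{enumerate}
\end{thm}

Given a budget $q\in(0,1)$, define $t$ by $2\Q(t)=q\alpha/2$. Select $\{j:|T_j|\ge t\}$ if this set has at least $\alpha p/2$ elements, and select nothing otherwise.

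\begin{thm}\label{thm:select}
Let $\delta>\delta_*(\alpha)$ and $\limsup_p\|(\bP_{jj})_j\|_{\LP}<L<1$. For a small enough constant accuracy, this procedure satisfies $\fdr\le q$ for all $n,p$, and
\[
\liminf_{p\to\infty}\pow\ge1-C_L,\qquad\text{where }\lim_{L\to0}C_L=0 .
\]
The constant $C_L$ depends only on $L,q,\alpha,\delta,\sigma,\varphi$. It does not depend on $\kappa$ or on the sequence of covariance matrices.
\end{thm}

The independence from $\kappa$ is essential. Since $\bP_{jj}\ge1/\kappa$, a small ESD forces $\kappa$ to be large. Letting $L\to0$ and then $q\to0$ gives consistency.

\section{Results for knockoff filters}

Let $\tilde X$ be any jointly Gaussian knockoff of $X$ for which the covariance $\underline\bsigma$ of $(X,\tilde X)$ is invertible, and let $\underline\bP=\underline\bsigma^{-1}$. Compute the statistics \eqref{eq:T} for the $2p$ variables $(X,\tilde X)$, with sparsity parameter $\alpha/2$. Put $\Delta_j=|T_j|-|T_{j+p}|$. The knockoff+ filter selects $\{j:\Delta_j\ge\hat t\}$, where $\hat t$ is the smallest nonzero value $t$ among the $|\Delta_j|$ such that
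\[
\frac{1+\#\{j:\Delta_j\le-t\}}{\#\{j:\Delta_j\ge t\}\vee1}\le q .
\]
It selects nothing if there is no such value.

\begin{thm}\label{thm:ko}
Let $\delta>2\delta_*(\alpha/2)$ and $\limsup_p\|(\underline\bP_{jj})_j\|_{\LP}<L<1$. For a small enough constant accuracy, this filter satisfies $\fdr\le q$ for all $n,p$, and $\liminf_p\pow\ge1-C'_L$. Here $C'_L$ depends only on $L,q,\alpha,\delta,\sigma,\varphi$ and tends to $0$ with $L$.
\end{thm}

For centered Gaussian coefficients, the condition $\delta>2$ of \cite{LR} is thus replaced by $\delta>\alpha\log(2e/\alpha)$.

\section{Limitations}

The rules $\Psi_t$ come from a compactness argument, and we have no explicit bound on the constant $C$ in Theorem~\ref{thm:main}. The theorem shows that correlation creates no computational barrier above $\delta_*$ at any fixed signal-to-noise ratio. It does not provide a practical method, and it gives no running time when that ratio grows with $p$.

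Our bounds on $\delta_*$ also need a smooth density. They do not cover coefficients that are all equal, which \cite{LR} allows when $\delta>1$. Finally, we do not know whether $\delta_*$ can be replaced by the AMP threshold $\delta_0$.

\appendix

\section{Proof of Proposition~\ref{prop:bound}}

Fix a channel as in Definition~\ref{def:threshold}. We may assume $a>0$ and $\omega>0$. Let $f_0$ and $f_1$ be the densities of $Z$ given $I=0$ and $I=1$, and put $f=(1-a)f_0+af_1$. These densities are positive and smooth, and $\E[N\mid Z]=-(\log f)'(Z)$.

Let $Z_1=\omega\Theta+O_1+N$, where $O_1$ has the law of $O$ given $I=1$ and is independent of $(\Theta,N)$. Put
\[
\ell=\log\frac f{af_1}=\log\Big(1+\frac{(1-a)f_0}{af_1}\Big)\ge0 .
\]
Then
\begin{equation}\label{eq:split}
\E\big[\omega I\Theta\,\E[N\mid Z]\big]
=-a\,\E[\omega\Theta(\log f_1)'(Z_1)]-a\,\E[\omega\Theta\,\ell'(Z_1)].
\end{equation}
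Both integrands are integrable, since $(\log f)'(Z_1)$ and $(\log f_1)'(Z_1)$ are square integrable.

For the first term, let $\rho=-\varphi'/\varphi$. Differentiating the convolution that defines $f_1$ gives $-\omega(\log f_1)'(Z_1)=\E[\rho(\Theta)\mid Z_1]$. This variable has mean zero and variance at most $J$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:split} is at most $a\sqrt{J\var\Theta}$.

For the second term, condition on $O_1+N=z$ and integrate by parts:
\[
-\int_{-R}^Rt\varphi(t)\,\omega\,\ell'(\omega t+z)\,dt
=-\Big[t\varphi(t)\,\ell(\omega t+z)\Big]_{-R}^R+\int_{-R}^R(t\varphi(t))'\,\ell(\omega t+z)\,dt .
\]
The boundary term is nonpositive because $\ell\ge0$. Also $(t\varphi)'/\varphi$, evaluated at $\Theta$, equals $V$. Letting $R\to\infty$ gives $-\E[\omega\Theta\ell'(Z_1)]\le\E[V_+\ell(Z_1)]$. Now apply Jensen's inequality under the probability measure with density $V_+/c$. Since $V_+\le v$ and $\E[f_0(Z_1)/f_1(Z_1)]=1$, we obtain
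\begin{equation}\label{eq:D}
D(a)\le a\sqrt{J\var\Theta}+c\,a\log\Big(1+\frac{v(1-a)}{ca}\Big).
\end{equation}
Dropping the factor $1-a$ gives a concave nondecreasing function of $a$. This proves the first claim.

For a centered Gaussian density, $J\var\Theta=1$ and $V$ has the law of $1-N^2$. So we may take $v=1$, and $c=\E(1-N^2)_+=c_0$. The right side of \eqref{eq:D} is then concave in $a$, because $(x,z)\mapsto x\log(z/x)$ is jointly concave. Its derivative at $a=1$ is zero, so it is nondecreasing and therefore bounds $\delta_*$. The second inequality in \eqref{eq:gauss} holds because $c\mapsto c\log(1+x/c)$ is increasing and $c_0<1$. \qed

\section{A one-dimensional game}

Fix $\Omega,\Lambda>0$. An \emph{environment} is a triple $(I,\omega,u)$, where $I\in\{0,1\}$, $\omega\in[0,\Omega]$, and $u:\R\to\R$ is $\Lambda$-Lipschitz. Consider a random environment, independent of the independent pair $(\Theta,N)$, and put
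\[
\vartheta=I\Theta,\qquad U=\omega\vartheta+N .
\]
For $\lambda,\gamma>0$, the \emph{cost} of a random variable $\psi$ is
\[
\mathcal C(\psi)=\E\Big[(\vartheta-\psi)\big(u(U)-\omega N\big)+\lambda(\vartheta-\psi)^2-\gamma\,u(U)^2\Big].
\]
A rule plays $\psi=\Psi\big(\omega,u(U+x_1),\dots,u(U+x_m)\big)$.

\begin{lem}\label{lem:game}
There is a rule, depending only on $\varphi,\alpha,\Omega,\Lambda,\lambda,\gamma$, whose cost is at most $\delta_*(\alpha)+\lambda m_2+\gamma$ for every random environment with $\E I\le\alpha$ and $\E u(0)^2<\infty$.
\end{lem}

\begin{proof}
Choose $H$ so large that $r:=\big(\E(|\Theta|-H)_+^2\big)^{1/2}$ satisfies
\begin{equation}\label{eq:H}
\frac{r^2}{4\gamma}+\Omega r+\lambda\big(2r\sqrt{m_2}+r^2\big)\le\frac\gamma2 .
\end{equation}
Let $\mathcal R$ be the set of rules bounded by $H$. It is convex, since two rules can be written on a common set of points $x_i$.

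\medskip
\noindent{\bf Step 1: reduction to a compact set.}
There is a constant $C_1$ such that, for every rule in $\mathcal R$ and every fixed environment, the cost is at most $C_1-\frac\gamma2\E u(U)^2$, and is at least $-C_1$ if $u\equiv0$. Moreover,
\[
\E u(U)^2\ge\tfrac12u(0)^2-\Lambda^2(\Omega^2m_2+1).
\]
Hence there is $R$ such that, whenever $|u(0)|>R$, replacing $u$ by the zero function increases the cost of every rule in $\mathcal R$. It therefore suffices to treat environments with $|u(0)|\le R$.

With locally uniform convergence of $u$, these environments form a compact metric space. Let $\mathcal P$ be the set of laws on this space with $\E I\le\alpha$. It is convex and weakly compact.

\medskip
\noindent{\bf Step 2: a good response to a known law.}
Fix a law in $\mathcal P$. We claim that
\begin{equation}\label{eq:response}
\inf_{\mathcal R}\ \mathcal C\le\delta_*(\alpha)+\lambda m_2+\gamma/2 .
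\end{equation}
Let $O$ be uniform on $[-W,W]$ and independent of everything else. Define
\[
Z=U+O,\qquad \Gamma=\big(\omega,\,u(\cdot-O)\big),\qquad\bar\psi=\E[\vartheta\mid\Gamma,Z].
\]
The variable $u(U)=u(Z-O)$ is a function of $(\Gamma,Z)$. Therefore
\[
\E[(\vartheta-\bar\psi)\,u(U)]=0 .
\]
We also have $\E[\vartheta\omega N]=0$ and $\E(\vartheta-\bar\psi)^2\le m_2$.

The pair $(\Theta,N)$ is independent of $(\Gamma,I,O)$. So, given $\Gamma$, the variable $Z=\omega I\Theta+O+N$ is a channel as in Definition~\ref{def:threshold}, with $a=\E[I\mid\Gamma]$. Since $\delta_*$ is concave and nondecreasing,
\[
\E[\bar\psi\,\omega N]=\E\big[\omega\vartheta\,\E[N\mid\Gamma,Z]\big]
\le\E\,\delta_*\big(\E[I\mid\Gamma]\big)\le\delta_*(\alpha).
\]

Let $\psi'$ be $\bar\psi$ clipped to $[-H,H]$. Jensen's inequality gives $\E(\psi'-\bar\psi)^2\le r^2$. Hence
\[
\E\big[(\bar\psi-\psi')(u(U)-\omega N)\big]\le\gamma\,\E u(U)^2+\frac{r^2}{4\gamma}+\Omega r,
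\qquad \E(\vartheta-\psi')^2\le(\sqrt{m_2}+r)^2 .
\]
By \eqref{eq:H}, $\mathcal C(\psi')$ is at most the right side of \eqref{eq:response}.

It remains to approximate $\psi'$ by rules. Let $\Xi=(\omega,u(U+\cdot))$. Since $u(z-O)=u(U+z-Z)$, the pair $(\Gamma,Z)$ is a function of $(\Xi,Z)$. So $\psi'=h_W(\Xi,Z)$ for a measurable function with $|h_W|\le H$.

For $|\psi|\le H$, the integrand in the cost is bounded in absolute value by the integrable variable
\[
G=(|\vartheta|+H)(|u(U)|+\Omega|N|)+\lambda(|\vartheta|+H)^2+\gamma u(U)^2,
\]
which does not involve $O$. Given the environment and $(\Theta,N)$, the laws of $Z$ and $O$ are at total variation distance $\min(1,|U|/2W)$. Replacing $h_W(\Xi,Z)$ by $h_W(\Xi,O)$ therefore changes the cost by at most $2\,\E[G\min(1,|U|/2W)]$. This tends to $0$ as $W\to\infty$.

Since $O$ is independent of everything else, there is a value $o$ for which $h_W(\Xi,o)$ costs no more than $h_W(\Xi,O)$. Finally, the $\sigma$-field of $\Xi$ is generated by $\omega$ and the values $u(U+x)$ at rational $x$. So $h_W(\Xi,o)$ is an $L^2$ limit of variables played by rules in $\mathcal R$. The cost is continuous on $L^2$, which proves \eqref{eq:response}.

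\medskip
\noindent{\bf Step 3: exchanging the players.}
The cost is convex in the rule and linear in the law. For a fixed rule, the cost of a fixed environment is continuous in that environment, by dominated convergence. So the cost is weakly continuous in the law.

We use Fan's minimax theorem \cite{Fan} in the following form. Let $\mathcal P$ be compact and convex, and let $\mathcal R$ be convex. If a real function on $\mathcal P\times\mathcal R$ is concave and upper semicontinuous in the first argument and convex in the second, then $\inf_{\mathcal R}\max_{\mathcal P}=\max_{\mathcal P}\inf_{\mathcal R}$. By \eqref{eq:response}, this common value is at most $\delta_*(\alpha)+\lambda m_2+\gamma/2$. Any rule within $\gamma/2$ of the infimum proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We may assume $\epsilon<1$. Take $\Omega^2=K/\epsilon$. Then $\Pi$ has rank at most $\epsilon p$, and $\|B\|_{\rm op}\le\Omega$. Since $A\hat\theta=B\hat\theta^T+\Pi y$,
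\begin{equation}\label{eq:pyth}
\|A(\hat\theta-\theta)\|^2=\|B(\hat\theta^T-\theta)\|^2+\|\Pi g\|^2 .
\end{equation}
By induction, $\hat\theta^t(y)$ depends on $y$ only through $B^\top y=B^\top(B\theta+g)$. When studying $\hat\theta^t$ we may therefore take $y=B\theta+g$.

\subsection*{One round}

\begin{lem}\label{lem:step}
Let $\lambda>0$, and let $\hat\theta^t:\R^n\to[-H_t,H_t]^p$ be a deterministic $\ell_t$-Lipschitz map. There are a rule $\Psi_t$ and an integer $M_t$, depending only on $\varphi,\alpha,\Omega,H_t,\ell_t,\lambda,\epsilon$, such that the map \eqref{eq:psi} satisfies
\[
\E\Big[\big\langle B(\theta-\psi^t),B(\theta-\hat\theta^t)\big\rangle+\lambda\|\theta-\psi^t\|^2\ \Big|\ \text{\rm labels}\Big]
\le\big(\delta_*(\alpha)+\lambda m_2+\epsilon+\err_t\big)p .
\]
Here $\err_t\ge0$ is a function of the labels with $\E\,\err_t\le\epsilon^2$. For all labels, $\psi^t$ has bounded coordinates and is Lipschitz, with constants that depend only on the same quantities.
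\end{lem}

\begin{proof}
We drop the index $t$. The map $u:\R^n\to\R^p$ is Lipschitz with constant $\Lambda=\Omega+\Omega^2\ell$. Also
\begin{equation}\label{eq:u}
u(y)-B^\top g=B^\top B(\theta-\hat\theta),
\end{equation}
so that $\E\|u(y)\|^2\le C_2p$ with $C_2=2\Omega^4(\sqrt{m_2}+H)^2+2\Omega^2$. Let $\Psi$ be the rule of Lemma~\ref{lem:game} with $\gamma=\epsilon/(1+C_2)$.

\medskip
\noindent{\bf Probing one coordinate at a time.} First consider
\[
\psi_j^*=\Psi\big(\omega_j,u_j(y+x_1d_j),\dots,u_j(y+x_md_j)\big).
\]
Write $g=N_jd_j+g^\perp$ with $N_j=\langle d_j,g\rangle$. Then
\[
y=y^{(j)}+(\omega_j\theta_j+N_j)d_j,\qquad y^{(j)}=\sum_{i\ne j}\omega_i\theta_id_i+g^\perp .
\]
The triple $\big(\mathbf 1\{j\in S\},\ \omega_j,\ x\mapsto u_j(y^{(j)}+xd_j)\big)$ is an environment, and it is independent of $(\Theta_j,N_j)$. In this environment the rule plays $\psi^*_j$. Choosing $j$ uniformly at random gives a random environment with $\E I\le\alpha$. Lemma~\ref{lem:game} yields
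\[
\sum_j\E\Big[(\theta_j-\psi^*_j)\big(u_j(y)-\omega_jN_j\big)+\lambda(\theta_j-\psi_j^*)^2\Big]
\le(\delta_*(\alpha)+\lambda m_2+\gamma)p+\gamma C_2p .
\]
Since $\omega_jN_j=(B^\top g)_j$, identity \eqref{eq:u} turns this into
\begin{equation}\label{eq:ideal}
\E\Big[\big\langle B(\theta-\psi^*),B(\theta-\hat\theta)\big\rangle+\lambda\|\theta-\psi^*\|^2\Big]
\le(\delta_*(\alpha)+\lambda m_2+\epsilon)p .
\end{equation}

\medskip
\noindent{\bf Probing many coordinates at once.} Let $\zeta_1,\dots,\zeta_p$ be i.i.d., independent of the data, equal to $\pm1$ with probability $1/(2M)$ each and to $0$ otherwise. Put $w=\sum_i\zeta_id_i$, so that $\E\|w\|^2=p/M$. The vector $s_jv_{b(j)}$ has the law of $d_j+\sum_{i\ne j}\zeta_id_i$, and the latter equals $d_j+w$ with probability $1-1/M$.

Fix $x\in\R$ and $\beta>0$, and let $E_j(z)$ be the event $|u_j(z+xw)-u_j(z)|>\beta$. Since $u$ is $\Lambda$-Lipschitz,
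\[
\frac1p\sum_j\p[E_j(y)]\le\frac{\Lambda^2x^2}{M\beta^2}.
\]
The likelihood ratio of $g+xd_j$ with respect to $g$ has second moment $e^{x^2}$. By the Cauchy--Schwarz inequality, $\p[E_j(y+xd_j)]\le e^{x^2/2}\,\p[E_j(y)]^{1/2}$. Averaging over $j$ gives
\[
\frac1p\sum_j\p\Big[\big|u_j(y+xs_jv_{b(j)})-u_j(y+xd_j)\big|>\beta\Big]
\le\frac1M+\frac{e^{x^2/2}\Lambda|x|}{\beta\sqrt M}.
\]
Apply this with $x=x_1,\dots,x_m$. Since $\Psi$ is bounded and Lipschitz, it follows that $p^{-1}\E\|\psi-\psi^*\|^2\to0$ as $M\to\infty$. The convergence is uniform in $n$, $p$, $B$, the law of $S$ and the map $\hat\theta$.

Replacing $\psi^*$ by $\psi$ changes the integrand in \eqref{eq:ideal} by
\[
\big\langle\psi^*-\psi,\ B^\top B(\theta-\hat\theta)+\lambda(2\theta-\psi-\psi^*)\big\rangle .
\]
Given the labels, the second vector has mean squared norm at most $C_3^2p$, where $C_3$ does not depend on $M$. So the claim holds with
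\[
\err=C_3\big(p^{-1}\E[\|\psi-\psi^*\|^2\mid\text{labels}]\big)^{1/2},
\]
whose mean is at most $\epsilon^2$ once $M$ is large.

Finally, $\psi$ reads the map $u$ only at the $2mM$ points $y\pm x_iv_b$. Hence
\[
\|\psi(y)-\psi(y')\|^2\le2mM\,{\rm Lip}(\Psi)^2\Lambda^2\|y-y'\|^2 .\qedhere
\]
\end{proof}

\subsection*{Iteration and proof of (i)}

Take $\lambda=\epsilon/m_2$. Define $\eta\in(0,1)$ by $\eta\Omega^2=2(1-\eta)\lambda$, and choose $T$ so that $(1-\eta)^{2T}\Omega^2m_2\le\epsilon$. Note that $T$ does not depend on the rules.

Starting from $H_0=\ell_0=0$, apply Lemma~\ref{lem:step} successively, each time conditionally on the labels of the earlier rounds. Its last assertion supplies constants $H_{t+1}$ and $\ell_{t+1}$ that are valid for all labels. All parameters thus depend only on $(\varphi,\alpha,K,\epsilon)$, which gives the bound on the running time.

Let $R_t=p^{-1}\E[\|B(\theta-\hat\theta^t)\|^2\mid\text{all labels}]$. Expand the square in
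\[
B(\theta-\hat\theta^{t+1})=(1-\eta)B(\theta-\hat\theta^t)+\eta B(\theta-\psi^t),
\]
and use $\eta^2\|B(\theta-\psi^t)\|^2\le2\eta(1-\eta)\lambda\|\theta-\psi^t\|^2$. Lemma~\ref{lem:step} gives
\[
R_{t+1}\le(1-\eta)^2R_t+2\eta(1-\eta)\big(\delta_*(\alpha)+2\epsilon+\err_t\big).
\]
Now $R_0\le\Omega^2m_2$ and $2\eta(1-\eta)\le1-(1-\eta)^2$. Together with \eqref{eq:pyth}, this yields
\begin{equation}\label{eq:final}
\E\big[\|A(\hat\theta-\theta)\|^2\mid\text{all labels}\big]\le(\delta_*(\alpha)+4\epsilon+\err)\,p .
\end{equation}
Here $\err$ is a combination of the $\err_t$ with nonnegative weights of total at most one, so $\E\,\err\le\epsilon^2$. This proves (i) with $5\epsilon$ in place of $\epsilon$.

\subsection*{Proof of (ii)}

By Markov's inequality, $\err\le\epsilon$ with probability at least $1-\epsilon$. Fix such labels. By \eqref{eq:pyth}, the variable $F=\|A(\hat\theta-\theta)\|$ is a Lipschitz function of $((\Theta_j)_{j\in S},g)$, with a constant independent of $n,p,A,S$. We show that $\var F=o(p)$ uniformly. After rescaling, we may assume that the Lipschitz constant is $1$.

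The Gaussian Poincar\'e inequality gives $\var(F\mid\theta)\le1$. It remains to treat the $1$-Lipschitz function $\bar F=\E[F\mid\theta]$. Clipping each $\Theta_j$ to $[-H,H]$ changes $\bar F$ by at most $r_H\sqrt p$ in $L^2$, where $r_H\to0$ as $H\to\infty$. On the cube $[-H,H]^S$ we have, for every $\beta>0$,
\[
\|z-z'\|\le\sqrt{2H\|z-z'\|_1}\le\beta\sqrt p+\frac{H\|z-z'\|_1}{2\beta\sqrt p}.
\]
Therefore the function
\[
G(z)=\min_{z'\in[-H,H]^S}\Big\{\bar F(z')+\frac{H\|z-z'\|_1}{2\beta\sqrt p}\Big\}
\]
satisfies $\bar F-\beta\sqrt p\le G\le\bar F$ on the cube. Changing one coordinate changes $G$ by at most $H^2/(\beta\sqrt p)$. By the Efron--Stein inequality, $\var G\le H^4/\beta^2$. The standard deviation of $\bar F$ is thus at most $(r_H+\beta)\sqrt p+H^2/\beta$. Since $H$ and $\beta$ are arbitrary, $\var F=o(p)$.

Chebyshev's inequality and \eqref{eq:final} now show that, for large $p$, the squared error is at most $(\delta_*(\alpha)+6\epsilon)p$ with probability at least $1-2\epsilon$. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. \qed

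\section{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:lasso}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $A=\omega\mathbf I_p$ the coordinates decouple, and the Bayes risk is $p\,\omega^2\,\E\var(I\Theta\mid Z)$ with $Z=\omega I\Theta+N$. This proves the first claim.

For the second, we may take $\Theta\sim\cN(0,1)$. Choose $\omega^2=\log(1/\alpha)$. The posterior odds of $I=1$ are at most $\frac\alpha{1-\alpha}e^{Z^2/2}$. Fix $I=1$, a value of $N$, and a value of $\Theta$ with $\Theta^2<2$. As $\alpha\to0$ the odds tend to $0$, and hence so does
\[
\E[I\Theta\mid Z]=\p[I=1\mid Z]\,\frac{\omega Z}{1+\omega^2}.
\]
By Fatou's lemma,
\[
\liminf_{\alpha\to0}\frac{\delta_0(\alpha)}{\alpha\log(1/\alpha)}\ge\E\big[\Theta^2\mathbf 1\{\Theta^2<2\}\big]=\p[\chi^2_3<2]>0.427 .
\]
By \eqref{eq:gauss}, $\delta_*(\alpha)\le(c_0+o(1))\alpha\log(1/\alpha)$. Finally, $c_0/0.427<1.14$.
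\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
We use nearly parallel pairs of columns, as in \cite{ZWJ17}. Let $\omega=\sqrt K\ge4$, $s^2=1/(10\omega)$ and $c^2=1-s^2$. Take $p/2$ columns equal to $\omega$ times distinct basis vectors. The other columns form pairs $\omega(c\,e\pm s\,e')$, where each pair has its own two basis vectors $e,e'$. Let $S$ consist of $\lfloor\alpha p/2\rfloor$ pairs.

Write the Lasso objective as $\frac12\|y-A\beta\|^2+\lambda\omega\|\beta\|_1$. It separates over the single columns and the pairs. If $\lambda\le1$, the single columns alone contribute at least $\frac p2\E(|N|-1)_+^2>0.07p$ to the risk.

Let $\lambda>1$, and consider a pair in $S$, with observations $(y_1,y_2)$ along $(e,e')$. With a probability that is a positive absolute constant, its coefficients lie in $[1,2]$ and $[-2,-1]$ respectively, and both noise coordinates lie in $[-1,1]$. On this event $|y_1|\le c\omega+1$ and $s|y_2|\le4s^2\omega+s<1$.

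The Lasso residual is the projection of $(y_1,y_2)$ onto $\{c|r_1|+s|r_2|\le\lambda\}$. It is obtained by soft thresholding at levels $(c\nu,s\nu)$ for some $\nu\ge0$. If $\nu>0$, the constraint is active, so $r_1\ne0$. In all cases, $c\nu\le|y_1|$. The fitted value along $e'$ is therefore at most $s\nu\le s(\omega+2)$ in absolute value, whereas the true value is at least $2s\omega$. The squared error is at least $s^2(\omega-2)^2\ge\omega/40$.

The risk is thus at least an absolute constant times $\alpha\omega p$. This exceeds $0.07p$ when $\omega$ is a large multiple of $1/\alpha$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:stat}, \ref{thm:select} and~\ref{thm:ko}}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Put $\mu=\theta_j/(\sigma\sqrt{\bP_{jj}})$. Since $1/\bP_{jj}\le\bsigma_{jj}\le\kappa$, the variable $\mu$ is bounded in probability, uniformly in $j$ and $p$. With $g$ the normalized noise,
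\[
y=A^{(j)}\theta+g',\qquad g'=g+\frac\mu{\sqrt n}Z_j .
\]
Let $\mathcal F$ be generated by $\theta$, $\bX_{-j}$, $g'$ and the labels. The residual $r_j$ is $\mathcal F$-measurable. Given $\mathcal F$, the vector $Z_j$ is Gaussian with mean $\mu g'/(\sqrt n(1+\mu^2/n))$ and covariance $\mathbf I_n/(1+\mu^2/n)$. Hence
\begin{equation}\label{eq:rep}
T_j=\frac{\sigma\mu h_j}{1+\mu^2/n}+\frac{N_j}{\sqrt{1+\mu^2/n}},\qquad
h_j=\frac1{\sigma\sqrt n}\Big\langle g',\frac{r_j}{\|r_j\|}\Big\rangle,
\end{equation}
where $N_j\sim\cN(0,1)$ is independent of $\mathcal F$. Taking $\mu=0$ proves (i).

We have $\|g'\|^2/n\to1$ in probability and $|h_j|\le\|g'\|/(\sigma\sqrt n)$. So \eqref{eq:rep} shows that $T_j-h_j\theta_j/\sqrt{\bP_{jj}}-N_j\to0$ in probability, uniformly in $j$. It remains to bound $h_j$ from below.

Given $(\theta,\bX_{-j})$, the law of $g'$ is $\cN(0,(1+\mu^2/n)\mathbf I_n)$. Its Kullback--Leibler divergence from $\cN(0,\mathbf I_n)$ is at most $\mu^4/(4n)$. Up to an error $o(1)$ in total variation, $(A^{(j)},\theta,y)$ therefore follows model \eqref{eq:fixed}.

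Next, $\|A^{(j)}\|_F^2$ has mean at most $\kappa p/\sigma^2$ and variance at most $2\kappa^2p^2/(n\sigma^4)$. So it is at most $Kp$ with probability $1-o(1)$. Apply Theorem~\ref{thm:main}(ii) with accuracy $\epsilon'$, conditionally on $A^{(j)}$. With probability at least $1-\epsilon'-o(1)$,
\[
\|r_j-g'\|^2=\|A^{(j)}(\theta-\hat\theta^{(j)})\|^2\le(\delta_*(\alpha)+\epsilon')p .
\]
If $\|r-g'\|\le s\|g'\|$ with $s<1$, then the cosine of the angle between $r$ and $g'$ is at least $\sqrt{1-s^2}$. Therefore
\[
\sigma h_j\ge\sqrt{1-(\delta_*(\alpha)+2\epsilon')/\delta}
\]
with probability at least $1-\epsilon'-o(1)$. For small $\epsilon'$ this proves (ii).
\end{proof}

In the remaining proofs we apply Theorem~\ref{thm:stat} with $\epsilon=L$ and with $\tau$ equal to twice its stated lower bound. For independent $\Theta\sim\varphi$ and $N$, put
\[
\beta(L,t)=\p\big[|\Theta|\le\tau\sqrt L\,(t+1+|N|)\big]+L .
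\]
For large $p$, Theorem~\ref{thm:stat}(ii) gives
\begin{equation}\label{eq:miss}
\p[|T_j|<t]\le\beta(L,t)\qquad\text{for all }j\in S\text{ with }\bP_{jj}<L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
A nonempty selection has at least $\alpha p/2$ elements. By Theorem~\ref{thm:stat}(i),
\[
\fdr\le\frac{2\Q(t)\,p}{\alpha p/2}=q .
\]
For large $p$, at most $Lp$ indices have $\bP_{jj}\ge L$. Let $\pi$ be the fraction of $j\in S$ with $|T_j|<t$. By \eqref{eq:miss}, $\E\pi\le\beta(L,t)+L/\alpha+o(1)$. If $\pi\le1/3$, the size requirement is met. Hence
\[
1-\pow\le\E\pi+\p[\pi>1/3]\le4\,\E\pi .
\]
We may take $C_L=4\beta(L,t)+4L/\alpha$. This tends to $0$ with $L$, because $\Theta\ne0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ko}]
Use one set of labels for all $2p$ runs. The matrix $\underline\bsigma$ is invariant under swapping a variable with its knockoff, and the estimator treats the columns symmetrically. So swapping columns $j$ and $j+p$, together with their labels, exchanges $T_j$ and $T_{j+p}$ and fixes the other statistics.

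Swapping any set of null variables with their knockoffs preserves the law of the data \cite{CFJL}, and the labels are i.i.d.\ across columns. The law of $(\Delta_j)_j$ is therefore invariant under sign changes of null coordinates. Under this property, knockoff+ has $\fdr\le q$ \cite{BC,CFJL}.

For the power we argue as in \cite{LR}. The extended problem has sampling ratio $\delta/2>\delta_*(\alpha/2)$, so Theorem~\ref{thm:stat} and \eqref{eq:miss} apply to it. Let $t=L^{-1/4}$, and let $\pi$ be the fraction of $j\in S$ with $\Delta_j<t$. If $|T_j|\ge2t$ and $|T_{j+p}|<t$, then $\Delta_j\ge t$. Also, for large $p$, at most $2Lp$ indices have $\underline\bP_{jj}\ge L$. Hence
\[
\E\pi\le\beta(L,2t)+2\Q(t)+2L/\alpha+o(1).
\]
Next, $\Delta_j\le-t$ implies $|T_{j+p}|\ge t$. By Markov's inequality, the number of such $j$ is at most $q\alpha p/4$, except with probability at most $8\Q(t)/(q\alpha)$.

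If this holds and $\pi\le1/3$, then for large $p$ the ratio in the definition of $\hat t$ is at most $q$ at $t$. All $j$ with $\Delta_j\ge t$ are then selected. We may therefore take
\[
C'_L=4\beta(L,2t)+8\Q(t)+\frac{8L}\alpha+\frac{8\Q(t)}{q\alpha},
\]
which tends to $0$ with $L$, since $t\to\infty$ and $t\sqrt L\to0$.
\end{proof}

\end{document}
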